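# Optimal Communication for Distributed Accelerated Proximal Coordinate Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits $K$ nodes must exchange to minimize a composite convex function whose $N$ coordinates are divided among them. The smooth part is block-wise smooth and $\mu$-strongly convex, and each node has an oracle for its own partial gradients. In high dimension, the optimal total traffic for relative accuracy $\epsilon$ is
$$\Theta\big(KN\mu^{-1/2}\log(1/\epsilon)\big)\ \text{bits}.$$
The main result is the lower bound. It covers randomized protocols with arbitrary messages, data-dependent routing, helper nodes and any number of rounds, provided they make $o(\sqrt{N/K})$ oracle calls. Thus compression, stale updates, coding and in-network aggregation cannot make the traffic per node decrease as nodes are added. A quantized accelerated proximal coordinate method attains the bound. We also obtain tight bounds for sparsely coupled problems and for kernel ridge regression.

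## 1 Introduction

This paper studies the communication needed to solve
$$\min_{x\in\mathbb R^N}\ F(x):=f(x)+\Psi(x),\qquad \Psi(x)=\sum_{i=1}^n\Psi_i(x_i),\tag{1}$$
on a cluster. Here $f$ is convex and differentiable, each $\Psi_i$ is proper, closed and convex, and the blocks $x_i\in\mathbb R^{N_i}$ are divided among $K$ nodes.

A node updates only its own blocks, but its partial gradients depend on all of them. Distributed coordinate methods therefore keep a copy of the whole iterate at every node. Refreshing these copies moves $KN$ numbers, and accelerated methods do so about $\mu^{-1/2}\log(1/\epsilon)$ times or more. We ask whether this product is intrinsic to problem (1).

### 1.1 Related Work and Motivation

Accelerated randomized coordinate descent is due to Nesterov [2012]. Fercoq and Richtárik [2015] and Lin et al. [2014] extended it to (1), and Hannah et al. [2018] proved its oracle cost optimal among span-based methods. Building on the distributed setting of Richtárik and Takáč [2016], Ren and Zhu [2017] proposed DisAPCG. They single out its *Reduce* step, which delivers the full iterate to every node, as the dominant communication cost, and they shrink it for specially structured $f$. Whether it can be avoided in general is left unanswered.

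One line of lower bounds allows arbitrary messages. Tsitsiklis and Luo [1987] proved a bound of order $N\log(1/\epsilon)$ bits for two machines. Korhonen and Alistarh [2021] gained a factor $K$ for sums of $K$ private functions, and Ghadiri et al. [2024] treated regression and related problems. These lower bounds do not contain the factor $\mu^{-1/2}$.

A second line restricts the algorithm. Arjevani and Shamir [2015] and, for partitioned features, Chen et al. [2017] count rounds of span-based methods. He et al. [2023] and Tyurin [2026] count messages that come from compressors or consist of individual coordinates. The bounds surveyed by Ballard et al. [2014] concern prescribed computations. Savings are sometimes possible: for sums of $K$ smooth convex functions, independent compression cuts the uploaded bits by up to $\sqrt K$ [He et al., 2023].

We show that no saving is possible for (1). To our knowledge, this is the first lower bound for unrestricted messages in which $K$, $N$ and $\mu^{-1/2}\log(1/\epsilon)$ multiply. There are two obstacles.

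- **The data overlap.** The coupling between two nodes is visible to both. For a quadratic, if all nodes but one are merged, an iteration needs only $O(N/K)$ numbers to cross the cut. Summing over single-node cuts therefore misses the factor $K$.
- **The solution is short.** Delivering it to every node takes about $KN\log(1/\epsilon)$ bits. The factor $\mu^{-1/2}$ must come from the order in which information is produced.

Our proof uses three standard ideas: conditioning a random matrix on adaptive queries [Simchowitz et al., 2018; Braverman et al., 2020; Shamir, 2026], the rectangle property of protocols [Kushilevitz and Nisan, 1997], and the defect operator of a contraction [Sz.-Nagy and Foias, 1970].

### 1.2 Outline of The Paper

Section 2 gives the model, the algorithm and the matching bounds. Section 3 treats sparse couplings, and Section 4 treats empirical risk minimization (ERM). Section 5 concludes. The proofs are in the appendices.

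## 2 The QAPCG Method and Its Optimality

### 2.1 Notations, Assumptions and Settings

Let $U_i$ embed block $i$ in $\mathbb R^N$, and put $\nabla_if=U_i^\top\nabla f$. Norms are Euclidean or spectral unless marked. We write $P_V$ for the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. Our assumptions are those of Ren and Zhu [2017], with each block rescaled to have Lipschitz constant one.

**Assumption 1.** $\|\nabla_if(x+U_ih)-\nabla_if(x)\|\le\|h\|$ for all $i,x,h$.

**Assumption 2.** For some $\mu\in(0,1]$, all $x\in\operatorname{dom}\Psi$ and all $y$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$

**Oracle.** Node $k$ owns a nonempty set $S_k$ of blocks and knows their functions $\Psi_i$. One oracle call gives it $\nabla_{S_k}f(x)$ at a point of its choice. In the lower bound it may also request $\nabla_x\langle w,\nabla_{S_k}f(x)\rangle$ for any $w$. For a quadratic, a node can thus multiply its block row of the Hessian from either side.

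**Protocols.** All nodes share a random seed, and there may be helper nodes without data. One node is active at a time. It computes freely, calls its oracle, and then stops the protocol or sends a message to any node, which becomes active. Its actions depend on the seed, its oracle answers and the messages it has received.

A message is a word of a fixed prefix-free binary code from which the recipient can be read. The *traffic* is the total length of all messages, so a broadcast is charged once per recipient. A synchronous algorithm fits this model by visiting the nodes in turn.

**Task.** Let $x^*$ minimize $F$. The nodes know $x^{(0)}$ and a bound $R_0\ge\|x^{(0)}-x^*\|$. Each outputs its own blocks of a point $\hat x$, and we require
$$\mathbb E\|\hat x-x^*\|^2\le\epsilon R_0^2 .\tag{2}$$

### 2.2 The QAPCG Algorithm

Algorithm 1 combines the iteration of Fercoq and Richtárik [2015], restarts [Fercoq and Qu, 2020] and unbiased rounding [Alistarh et al., 2017]. All nodes hold identical copies of $x$ and $z$.

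**Algorithm 1: quantized accelerated proximal coordinate gradient (QAPCG).**

**Initialize:** $x=x^{(0)}$, $T=\lceil4n/\sqrt\mu\rceil$ and $\eta^2=\epsilon R_0^2/(2T)$.

**Repeat** $\lceil\log_2(2/\epsilon)\rceil$ times: set $z=x$, and **for** $t=0,\dots,T-1$ **do:**

1. Set $\alpha=2/(t+2)$ and $y=(1-\alpha)x+\alpha z$. Draw $i$ uniformly using the shared seed.
2. The owner of block $i$ computes
$$h_i=\arg\min_h\ \langle\nabla_if(y),h\rangle+n\alpha\|h\|^2+\Psi_i(z_i+h).$$
3. It finds the largest integer $e\ge0$ with $2^e\eta\le\max\{\eta,\|h_i\|\}$. It rounds each entry of $h_i$, without bias, to an adjacent multiple of $2^e\eta/\sqrt{N_i}$. The result $\hat h_i$ is relayed to all nodes.
4. Set $z\leftarrow z+U_i\hat h_i$ and $x\leftarrow y+n\alpha U_i\hat h_i$.

**Output:** $\hat x=x$.

Step 3 needs at most five bits per entry, plus a short header. Step 4 may leave $\operatorname{dom}\Psi$, which the analysis permits. A final proximal gradient step of length $1/n$, computed locally, gives a feasible point with objective gap at most $\frac n2\|\hat x-x^*\|^2$.

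### 2.3 Communication Analysis

**Theorem 1.** *Under Assumptions 1 and 2, for $\epsilon\le1/2$, QAPCG achieves (2) with $O(n\mu^{-1/2}\log(1/\epsilon))$ oracle calls and expected traffic*
$$O\Big(K\Big(N+n\log\frac{n}{\mu\epsilon}\Big)\mu^{-1/2}\log\frac1\epsilon\Big).$$

Our main theorem shows that $KN$ bits buy only a constant number of accelerated iterations, however they are spent.

**Theorem 2.** *There are absolute constants $C,\mu_0>0$ with the following property. Fix $K\ge400$, $0<\mu\le\mu_0$, $r>0$ and a function $q(d)=o(\sqrt d)$. Let each node own $d$ coordinates, so $N=Kd$, and let $\Psi=0$ and $x^{(0)}=0$.*

*There is a random quadratic $f$ such that, for every protocol with at most $q(d)$ oracle calls and at most $rKN$ bits of traffic,*
$$\mu I\preceq\nabla^2f\preceq I\qquad\text{and}\qquad\|\hat x-x^*\|^2\ge e^{-C(1+r)\sqrt\mu}\,\|x^*\|^2$$
*with probability tending to one as $d\to\infty$, uniformly over protocols. The output $\hat x$ may depend on everything that any node has seen.*

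This quadratic satisfies both assumptions for every division into blocks.

**Corollary 1.** *Fix $K\ge400$, a multiple $n$ of $K$, $\mu\le\mu_0$ and $\epsilon\le1/100$. Let the blocks have equal size and be evenly distributed, and let $N\to\infty$. Among protocols with $o(\sqrt N)$ oracle calls, the least worst-case expected traffic that guarantees (2) is*
$$\Theta\big(KN\mu^{-1/2}\log(1/\epsilon)\big),$$
*with absolute constants.*

The proof of Theorem 2 cuts the transcript into phases of $cKN$ bits, for a small constant $c$. To advance the Lanczos process, a node needs a sum of contributions from half of the other nodes. In one phase it can learn few of their input vectors (Lemma 1). Having them compute and aggregate the contributions does not help either (Lemma 2). So each phase advances the process by $O(1)$ steps, up to an exponential tail (Lemma 3), which limits the accuracy (Lemma 4).

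**Remark 1.** The average traffic per node is $\Omega(N\mu^{-1/2}\log(1/\epsilon))$, whatever the value of $K$. For comparison, suppose DisAPCG transmits only the $\kappa$ blocks that change in an iteration. Its guarantee then costs about $\sqrt\kappa\,KN\mu^{-1/2}\log(1/\epsilon)$ real numbers. QAPCG removes the factor $\sqrt\kappa$ and the word length, but it updates one block at a time. We make no claim about optimal latency.

## 3 Efficient Implementation for Sparse Couplings

Join two nodes when the partial gradient of either depends on the coordinates of the other. Suppose this graph is known and has maximum degree $\omega\ge1$. A node then needs only its own and its neighbors' blocks of $x$ and $z$, so Step 3 can be restricted to neighbors.

**Proposition 1.** *This implementation satisfies Theorem 1 with the factor $K$ replaced by $\omega$. In the setting of Corollary 1, suppose that $\omega\ge200$, that $2\omega$ divides $K$, and that $\epsilon\le10^{-3}$. Then the optimal worst-case traffic for problems of degree at most $\omega$ is $\Theta(\omega N\mu^{-1/2}\log(1/\epsilon))$.*

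## 4 Application to the Primal-dual ERM Problem

Consider ridge regression with $N$ examples, labels $y$, Gram matrix $\mathcal G$ and regularization $\lambda$. Its dual problem is
$$\min_x\ \frac{x^\top\mathcal Gx}{2\lambda N^2}+\frac{\|x\|^2}{2N}-\frac{y^\top x}{N}.$$
Suppose $0\preceq\mathcal G\preceq R^2I$, so every feature vector has norm at most $R$. The normalized Hessian
$$A=\frac{\mathcal G+\lambda NI}{R^2+\lambda N}$$
has spectrum in $[\mu,1]$, where $\mu=\lambda N/(R^2+\lambda N)$. Conversely, every symmetric $A$ with spectrum in $[\mu,1]$ arises from the admissible matrix $\mathcal G=(R^2+\lambda N)A-\lambda NI$.

Let each node access its rows of $\mathcal G$ through matrix-vector products, as in kernel methods. In the regime of Corollary 1, taken with $n=K$, the optimal traffic is
$$\Theta\Big(KN\sqrt{1+R^2/(\lambda N)}\,\log(1/\epsilon)\Big).$$
Ren and Zhu [2017] obtain shorter messages for ERM from explicit low-dimensional features. The bound above shows that the ERM form alone gives no such saving.

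## 5 Conclusions

Up to a constant factor, the cheapest way to solve (1) in high dimension is to send every node a few bits per coordinate, $\mu^{-1/2}\log(1/\epsilon)$ times. Our lower bound leaves messages unrestricted but limits the number of oracle calls. We do not know whether it persists when each node can read its entire block row. We have not optimized the constants, including the thresholds on $K$ and $\mu$.

## Appendix A: Proof of Theorem 1

Let $D(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle$. It is convex, and $D(x)\ge\frac\mu2\|x-x^*\|^2$ by Assumption 2.

Fix an iteration. Let $h$ collect the candidates $h_i$ for all blocks, and put $\tilde z=z+h$. Then $-\nabla f(y)-2n\alpha h\in\partial\Psi(\tilde z)$ and $-\nabla f(x^*)\in\partial\Psi(x^*)$. Monotonicity of $\partial\Psi$ gives
$$\langle\nabla D(y),\tilde z-x^*\rangle\le n\alpha\big(\|z-x^*\|^2-\|\tilde z-x^*\|^2-\|h\|^2\big).$$
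The rounding variance, averaged over $i$, is $v\le\|h\|^2/(4n)+\eta^2/4$. By Assumption 1 and convexity, the new iterates satisfy
$$\mathbb ED(x^+)\le(1-\alpha)D(x)+\alpha\langle\nabla D(y),\tilde z-x^*\rangle+\tfrac{n^2\alpha^2}{2}\big(\|h\|^2/n+v\big),$$
$$\mathbb E\|z^+-x^*\|^2=\|z-x^*\|^2+\tfrac1n\big(\|\tilde z-x^*\|^2-\|z-x^*\|^2\big)+v .$$
When these are combined, the coefficient of $\|h\|^2$ is negative. Hence
$$\mathbb E\Big[\frac{D(x^+)}{n^2\alpha^2}+\|z^+-x^*\|^2\Big]\le\frac{(1-\alpha)D(x)}{n^2\alpha^2}+\|z-x^*\|^2+\eta^2 .$$

This telescopes, since $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$. A stage that starts with mean squared error $E$ therefore ends with mean squared error at most
$$\frac{8n^2}{\mu(T+1)^2}(E+T\eta^2)\le\frac E2+\frac{\epsilon R_0^2}{4}.$$
Iterating proves (2). The same inequalities give $\mathbb E\|z-x^*\|^2\le2R_0^2$ throughout, so $\mathbb E\|h_i\|^2\le\mathbb E\|z^+-z\|^2\le8R_0^2$.

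Since $\|h_i\|<2^{e+1}\eta$, the rounded integers have absolute sum at most $3N_i$. Signs and unary codes take at most $5N_i$ bits. The index, address and exponent take $O(\log(n/(\mu\epsilon)))$ bits in expectation. Each iteration sends at most $K$ messages, and $\mathbb EN_i=N/n$. ∎

## Appendix B: Proof of Theorem 2

### B.1 The hard instance

Let $m=\lfloor K/2\rfloor\ge200$. If $K$ is odd, give the last node the decoupled function $\frac12\|x_K\|^2$ and treat it as a helper. Divide the other nodes into two sides of size $m$. From now on, $x_k\in\mathbb R^d$ is the part of $x$ at node $k$.

Draw the following matrices independently.

- For each node, $Z_k$ is symmetric, with independent $N(0,1/d)$ entries above the diagonal and $N(0,2/d)$ entries on it. Put $Z=\operatorname{diag}(Z_k)$.
- For $k,l$ on opposite sides, $W_{kl}=W_{lk}^\top$ has independent $N(0,1/(md))$ entries. All other blocks of $W$ vanish.

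Fix a unit vector $b$ and define
$$M=\frac{Z+W}{\sqrt2},\qquad f(x)=\tfrac1{10}x^\top(aI-M)x-\tfrac15b^\top x,\qquad a=2+6\mu=\rho+\rho^{-1},$$
where $\rho\in(0,1)$. Then $\rho\ge e^{-\sqrt{6\mu}}$.

Below, $o(1)$ denotes a scalar, vector or matrix whose norm tends to zero in probability, uniformly over protocols. Constants in $O(\cdot)$ may depend on $K,\mu,r$. We use three standard facts.

- **(G1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$.
- **(G2)** A standard Gaussian $n_1\times n_2$ matrix has expected norm at most $\sqrt{n_1}+\sqrt{n_2}$. For $n_1\ge n_2$, its expected least singular value is at least $\sqrt{n_1}-\sqrt{n_2}$ [Davidson and Szarek, 2001].
- **(G3)** Let a symmetric $N\times N$ matrix have independent centered Gaussian entries of variance at most $\sigma_*^2$, with row sums of variances at most $\sigma^2$. For every $\delta>0$, its expected norm is at most $(2+\delta)\sigma+C_\delta\sigma_*\sqrt{\log N}$ [Bandeira and van Handel, 2016].

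They give $\|M\|\le2+o(1)$, which proves the claim about $\nabla^2f$. They also give, uniformly over unit vectors $w$,
$$\|W_{kl}\|\le\frac2{\sqrt m}+o(1),\qquad\Big|\Big(\sum_k\|W_{kl}w\|^2\Big)^{1/2}-1\Big|\le\frac1{\sqrt m}+o(1).\tag{3}$$

A *probe* by node $k$ at $u\in\mathbb R^d$ returns $Z_ku$, and $W_{kl}u$ and $W_{lk}u$ for all $l$. An oracle call can be simulated by $K$ probes. Fixing the seed, we may thus assume a deterministic protocol with at most $q=o(\sqrt d)$ probes, where $q\ge1$. Extend each node's behavior to all incoming strings, still with at most $q$ probes.

Set $\beta=\lfloor m^2d/1000\rfloor$ and $p=\lfloor10^4r\rfloor+1$. For large $d$ we have $p\beta>rKN$. When the protocol stops or a string cannot be parsed, let a helper pad the transcript with zeros to length $p\beta$. We regard stopping as a message to this helper. The writer of each bit is then determined by the preceding bits.

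*Phase* $s$ consists of the $s$-th group of $\beta$ bits, together with the probes made after the previous group and before the last bit of this one.

### B.2 The revealed operator

Apply Gram–Schmidt, in time order, to node $k$'s probe vectors to get *directions* $u_i^k$. Apply it to all probe vectors to get directions $u_i$. When a direction appears, record $Z_ku_i^k$, or respectively $W_{kl}u_i$ for all pairs $k,l$. These records determine every answer.

Each new direction is a function of earlier records. By rotation invariance and induction, the matrices remain independent given the records. Moreover, the compression of each matrix to the complement of its directions keeps its original Gaussian law.

For a new direction, let $P$ project onto the directions of its list so far, including itself. Add an independent $N(0,P/d)$ vector to each of
$$(I-P)Z_ku_i^k\qquad\text{and}\qquad\sqrt m\,(I-P)W_{kl}u_i ,$$
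where $k,l$ are on opposite sides. Call the results the *innovations* $g_i^k$ and $g_i^{kl}$. In order of appearance they are independent $N(0,I/d)$ vectors, each independent of the preceding history. Define
$$\Phi=\frac1{\sqrt2}\sum_{k,i}(e_k\otimes g_i^k)(e_k\otimes u_i^k)^\top+\frac1{\sqrt{2m}}\sum_{k,l,i}(e_k\otimes g_i^{kl})(e_l\otimes u_i)^\top .$$

Let $\Phi_s$ contain the terms created in phase $s$. Let $P_s$ and $P_s'$ project onto the spans of that phase's vectors $e_k\otimes u_i^k$ and $e_l\otimes u_i$, respectively. Then:

- **(a)** $\Phi_s^\top\Phi_t=\frac12\mathbf 1_{s=t}(P_s+P_s')+o(1)$. In particular, $\|\Phi\|\le1+o(1)$.
- **(b)** $\Phi^\top b=o(1)$, and $\Phi_s\Phi_t=o(1)$ for $s<t$.
- **(c)** $My=(\Phi+\Phi^\top)y+o(1)\|y\|$, uniformly over $y$ such that each $y_k$ lies in the span of node $k$'s probe vectors.

To verify these, let $G$ have the $O(q)$ innovations as columns. Then $\mathbb E\|G^\top G-I\|_F^2=O(q^2/d)$, which gives (a). The projections of innovations onto any previously determined $O(q)$-dimensional space have total expected squared norm $O(q^2/d)$, which gives (b).

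For (c), expand $Z$ and $W$ in their directions and use symmetry. The identity is exact apart from the added noise and the diagonal terms $u_i^{k\top}Z_ku_i^k$ and $u_i^\top W_{kl}u_i$. These again have total expected squared norm $O(q^2/d)$.

### B.3 One phase makes bounded progress

Fix a phase $s$. Let $V_k\subset\mathbb R^d$ be spanned by all probe vectors and records from earlier phases, together with node $k$'s own probe vectors and answers in this phase. Then $\dim V_k=O(q)$.

Let $\mathrm{in}_k$ and $\mathrm{out}_k$ count the bits of this phase that are addressed to node $k$ and written by it. Each of these sums over $k$ to at most $\beta$.

**Lemma 1.** *Let $G_{-k}$ contain this phase's innovations other than those of the forms $g_i^k$, $g_i^{kl}$ and $g_i^{lk}$. Then*
$$\|P_{V_k}G_{-k}\|_F^2\le4\,\mathrm{in}_k/d+o(1).$$

*Proof.* Condition on the earlier history and on the entire matrices $Z_k$ and $(W_{kl})_l$. The other matrices keep their conditional laws. So $G_{-k}$, padded to a fixed number $O(q)$ of columns, still has independent $N(0,1/d)$ entries.

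Node $k$'s behavior is now determined by a string $\sigma$ of length $\mathrm{in}_k+1$. It consists of the incoming bits and one bit saying whether they continue an unfinished message. Hence $V_k\subset V(\sigma)$ for a fixed family of subspaces of dimension $O(q)$.

For each $\sigma$, (G1) gives
$$d\,\|P_{V(\sigma)}G_{-k}\|_F^2\le O(q^2)+4(|\sigma|+\sqrt d),$$
except with probability $e^{-|\sigma|-\sqrt d}$. Since $\sum_\sigma e^{-|\sigma|}<\infty$, a union bound finishes the proof. ∎

For the next lemma, call either side the *senders*, indexed by $l$. Call the other side the *receivers*, indexed by $k$.

**Lemma 2.** *There is a random subspace $H$, containing $V_k$ for every receiver, such that:*

1. *$\|P_{V_l}P_H^\perp P_{V_{l'}}\|=o(1)$ for distinct senders $l,l'$.*
2. *For every sender $l$, uniformly over unit vectors $w$,*
$$\sum_k\|P_HW_{kl}P_{V_k}^\perp w\|^2\le\frac2m+\frac{4\,\mathrm{out}_l}{md}+o(1).$$

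*Proof.* Condition on the earlier history and on $Z$. The columns $W^l=(W_{kl})_k$ are independent. Let $\Pi\in\{0,1\}^\beta$ be the bits of this phase.

*Independence of the senders.* For a fixed string $\pi$, run each node separately as if $\Pi=\pi$. Let $\mathcal A_\pi$ be the answers that the receivers obtain. It determines their spaces $V_k$.

Let $E_0$ be the event that the receivers and helpers write the bits that $\pi$ assigns to them. Let $E_l$ be the same event for sender $l$. Then
$$\{\Pi=\pi\}=E_0\cap\bigcap_lE_l .$$
Here $E_0$ is determined by $\mathcal A_\pi$, while $E_l$ and $V_l$ are determined by $W^l$.

The answers $\mathcal A_\pi$ are adaptive linear observations of individual matrices $W_{kl}$. Given $\mathcal A_\pi$, the columns $W^l$ are therefore independent. By the displayed factorization, they remain independent after also conditioning on $\Pi=\pi$.

*Construction of $H$.* Put $\Sigma_l=\mathbb E[P_{V_l}\mid\mathcal A_\pi,\Pi=\pi]$, or zero if $\mathbb P(\Pi=\pi\mid\mathcal A_\pi)=0$. Let $H=H(\pi,\mathcal A_\pi)$ be spanned by the receivers' spaces and by all eigenvectors of the matrices $\Sigma_l$ with eigenvalue above $d^{-1/2}$.

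Since $\operatorname{tr}\Sigma_l=O(q)$, we have $\dim H=O(q\sqrt d)=o(d)$. Conditional independence gives
$$\mathbb E\big[\|P_{V_l}P_H^\perp P_{V_{l'}}\|_F^2\mid\mathcal A_\pi,\Pi=\pi\big]=\operatorname{tr}(\Sigma_lP_H^\perp\Sigma_{l'}P_H^\perp)=O(q/\sqrt d).$$
This proves the first claim.

*The second claim.* Condition on $\mathcal A_\pi$ only, which already fixes $H$. Let $Q_k$ project onto the complement of all earlier directions and node $k$'s probe vectors. The space $V_k$ contains these vectors and their images under $W_{kl}^\top$. So, jointly in distribution,
$$W_{kl}P_{V_k}^\perp=Q_kW_{kl}'P_{V_k}^\perp ,$$
where $W'$ is a fresh copy of $W$.

Let $Y_l$ stack the matrices $P_HW_{kl}P_{V_k}^\perp$ over $k$. By Jensen's inequality, removing the right projections from $P_HQ_kW'_{kl}P_{V_k}^\perp$ can only increase the expected norm of the stack. Each $P_HQ_k$ is a contraction of rank at most $\dim H$. Thus (G2) gives
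$$\mathbb E[\|Y_l\|\mid\mathcal A_\pi]\le\frac{\sqrt{m\dim H}+\sqrt d}{\sqrt{md}}=m^{-1/2}+o(1).$$

By (G1), $\|Y_l\|$ exceeds this mean by $\big(2(\mathrm{out}_l(\pi)+\sqrt d)/(md)\big)^{1/2}$ with conditional probability at most $2^{-\mathrm{out}_l(\pi)}e^{-\sqrt d}$. Given $\mathcal A_\pi$, this event is independent of $E_0$ and of the events $E_{l'}$ for $l'\ne l$. Its probability at the actual transcript is therefore at most
$$e^{-\sqrt d}\sum_\pi2^{-\mathrm{out}_l(\pi)}\,\mathbb P\Big(E_0\cap\bigcap_{l'\ne l}E_{l'}\Big).$$
Each summand is the probability of $\pi$ when node $l$ writes fair coin flips instead of its messages. So the sum is one. Squaring the bound on $\|Y_l\|$ proves the claim. ∎

**Lemma 3.** *With probability tending to one, $\|\Phi_s^3\|\le\theta:=(1-10^{-5})^{1/2}$.*

*Proof.* Suppose a unit vector $x^0$ satisfies $\|x^3\|>\theta$, where $x^j=\Phi_s^jx^0$. By (a),
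$$\|x^j\|^2-\|x^{j+1}\|^2=\tfrac12\|x^j-P_sx^j\|^2+\tfrac12\|x^j-P_s'x^j\|^2+o(1).$$
Hence, for $j=0,1,2$, both distances on the right are at most $\delta:=0.005$.

Take as receivers a side on which $P_s'x^0$ has squared norm at least $1/3$. Lemma 2 holds for both choices simultaneously. Define the seminorm
$$\mathcal N(x)^2=\sum_{k,l}\|P_H^\perp W_{kl}x_l\|^2 .$$
By (3), $\mathcal N(x)\le2\|x\|$. We bound $\mathcal N(x^1)$ from both sides.

*Upper bound.* By (a), up to $o(1)$, the vector $\Phi x^1$ is within $\delta$ of $x^2$, and $\Phi^\top x^1$ is within $\delta$ of $x^0$. Put $y=P_sx^1$. Then (c) gives
$$\|My-x^2-x^0\|\le4\delta+o(1).$$

Let $\mathcal V$ be the space of vectors whose part at each node lies in that node's space $V$. It contains the range of $P_s$ and the vector $Zy$. So $Wy=\sqrt2My-Zy$ is within $6\sqrt2\,\delta+o(1)\le9\delta$ of $\mathcal V$.

For every sender, $W_{kl}y_l\in V_l$. The first part of Lemma 2 therefore gives
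$$\mathcal N(y)^2=\sum_k\Big\|P_H^\perp\sum_lW_{kl}y_l\Big\|^2+o(1)\le(9\delta)^2+o(1).$$
Hence $\mathcal N(x^1)\le11\delta+o(1)<0.06$.

*Lower bound.* For each sender, $x_l^1=Gc_l$, where $c_l$ is supported on this phase's innovations $g_i^l$ and $g_i^{lk}$. These supports are disjoint for distinct senders. The definition of $\Phi_s$ and the choice of receivers give $\|c_l\|^2\ge1/(6m)$. Put $w_l=Gc_l/\|c_l\|$, which has norm $1+o(1)$.

For a receiver $k$, split $c_l/\|c_l\|$ into its part on the innovations $g_i^{lk}$ and a remainder. For fixed $l$, the squared norms of the first parts sum over $k$ to at most one. For fixed $k$, the remainders are mutually orthogonal, have norm at most one, and involve only $G_{-k}$. So Lemma 1 gives
$$\sum_{k,l}\|P_{V_k}w_l\|^2\le2m+8\beta/d+o(1).$$

Now split $w_l$ along $V_k$ and its complement. By (3) and the second part of Lemma 2,
$$\sum_{k,l}\|P_HW_{kl}w_l\|^2\le\frac8m\Big(2m+\frac{8\beta}d\Big)+4+\frac{8\beta}{md}+o(1)\le0.2m .$$
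On the other hand, (3) gives $\sum_{k,l}\|W_{kl}w_l\|^2\ge0.8m$. Therefore $\mathcal N(x^1)^2\ge0.6m/(6m)=0.1$, a contradiction. ∎

### B.4 Combining the phases

By (b), for any fixed $J$,
$$\Phi^J=\sum_{j_1+\dots+j_p=J}\Phi_p^{j_p}\cdots\Phi_1^{j_1}+o(1).$$
By Lemma 3, each term has norm at most $\theta^{(J-2p)/3}+o(1)$. For $J=C_1p$ there are at most $(e(C_1+1))^p$ terms. Put $\vartheta=\theta^{1/12}$ and take $C_1$ to be a large absolute integer. Then
$$\|\Phi^J\|\le\tfrac12\vartheta^{2J}+o(1).$$

The matrix $X=(I-bb^\top)\Phi/\max\{1,\|\Phi\|\}$ equals $\Phi+o(1)$. With probability tending to one, it satisfies the hypotheses of the next lemma. We choose $\mu_0$ small enough that $\rho\ge\vartheta$.

**Lemma 4.** *Let $X$ be real, with $\|X\|\le1$, $X^\top b=0$ and $\|X^J\|\le\vartheta^{2J}$. For $\vartheta\le\rho<1$,*
$$1-(1-\rho^2)\|(I-\rho X)^{-1}b\|^2\ge\rho^{4J+c},$$
*where $c$ depends only on $\vartheta$.*

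*Proof.* We have $\|X^j\|\le\vartheta^{2(j-J)}$ for all $j$. Hence
$$w(z)=(I-zX)^{-1}b\qquad\text{and}\qquad\varphi(z)=(I-X^\top X)^{1/2}w(z)$$
are analytic for $|z|<\vartheta^{-2}$. From $w(z)=b+zXw(z)$ and $X^\top b=0$ we obtain
$$z\zeta\,\varphi(z)^\top\varphi(\zeta)=1-(1-z\zeta)\,w(z)^\top w(\zeta).\tag{4}$$

Taking $\zeta=\bar z$ shows that $\|\varphi(z)\|=1$ on $|z|=1$. On $|z|=1/\vartheta$,
$$\|\varphi(z)\|\le\frac{\vartheta^{-2J}}{1-\vartheta}=\vartheta^{-(2J+c')},\qquad c'=\frac{\log(1-\vartheta)}{\log\vartheta}.$$
Hadamard's three-circles theorem, applied to each unit linear functional of $\varphi$, gives $\|\varphi(1/\rho)\|\le\rho^{-(2J+c')}$.

By (4), $\varphi(\rho)^\top\varphi(1/\rho)=1$. So $\|\varphi(\rho)\|\ge\rho^{2J+c'}$. Finally, apply (4) with $z=\zeta=\rho$. ∎

### B.5 The error of the output

Fix an integer $\ell$. After $\hat x$ is determined, continue the recording for $\ell$ imaginary phases. Let $\tilde\Phi$ be the operator built from all phases, real and imaginary.

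Put $v^0=b$. In imaginary phase $j$, each node $k$ probes $v_k^{j-1}$, and we set $v^j=\tilde\Phi v^{j-1}$. This is well defined at that time, because all later directions are orthogonal to $v^{j-1}$.

Properties (a)–(c) hold for $\tilde\Phi$. They give $\tilde\Phi^\top v^j=v^{j-1}+o(1)$, with $v^{-1}=0$. So the vectors $v^j$ are orthonormal up to $o(1)$, and
$$Mv^j=v^{j+1}+v^{j-1}+o(1)\qquad(j<\ell).$$
Consequently, $(aI-M)\sum_{j<\ell}\rho^{j+1}v^j$ is within $2\rho^\ell+o(1)$ of $b$. Since $aI-M\succeq5\mu I$ with probability tending to one,
$$x^*=\sum_{j<\ell}\rho^{j+1}v^j+O(\rho^\ell)+o(1).\tag{5}$$
In particular, $\|x^*\|^2\to\rho^2/(1-\rho^2)$ in probability.

Let $P$ project each node's part onto the span of the imaginary innovations. These innovations are independent of the real execution. Hence $Pb$, $P\Phi$ and $\Phi P$ are $o(1)$, and $\|P\hat x\|=o(1)\|\hat x\|$.

The range of $\tilde\Phi-\Phi$ lies in the range of $P$. Induction therefore gives $(I-P)v^j=X^jb+o(1)$. By (5) and Lemma 4,
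$$\frac{\|Px^*\|^2}{\|x^*\|^2}=1-(1-\rho^2)\|(I-\rho X)^{-1}b\|^2+O(\rho^\ell)+o(1)\ge\rho^{4J+c}-O(\rho^\ell)-o(1).$$

If $\|\hat x\|\ge2\|x^*\|$, the theorem's inequality is immediate. Otherwise, $\|\hat x-x^*\|\ge\|Px^*\|-o(1)$. Choosing $\ell$ large, we conclude that
$$\|\hat x-x^*\|^2\ge\rho^{4J+c+1}\|x^*\|^2$$
with probability tending to one. Since $J\le C_1(10^4r+1)$ and $\rho\ge e^{-\sqrt{6\mu}}$, the theorem follows. ∎

## Appendix C: Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Theorem 1 gives the upper bound, with a number of oracle calls independent of $N$.

For the lower bound, use the hard instance with $R_0^2=2\rho^2/(1-\rho^2)$. It is a valid input with probability tending to one. Put $r=\log(1/\epsilon)/(4C\sqrt\mu)$, and decrease $\mu_0$ so that $r\ge1$.

Suppose a protocol achieves (2) with expected traffic at most $rKN/4$. Truncate it at $rKN$ bits. By two applications of Markov's inequality, it returns $\|\hat x-x^*\|^2\le9\epsilon\|x^*\|^2$ with probability at least $1/2-o(1)$. Theorem 2 then forces $9\epsilon\ge\sqrt\epsilon$, which is false for $\epsilon\le1/100$. ∎

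**Proposition 1.** The iterates are unchanged. An iteration needs at most $\omega+1$ messages, including the one that activates the next owner. This gives the upper bound.

For the lower bound, place independent hard instances on $g=K/(2\omega)$ disjoint groups of $2\omega$ nodes. Take $R_0^2=2g\rho^2/(1-\rho^2)$. Condition on all instances being valid, an event of probability tending to one.

Let $B$ be the expected traffic. Each message touches at most two groups. By averaging, some group has expected squared error at most $3\epsilon R_0^2/g$ and expected incident traffic at most $6B/g$.

Merge all nodes outside this group into one helper, and regard their data as part of the seed. The preceding argument, with $3\epsilon$ in place of $\epsilon$, gives
$$6B/g=\Omega\big(\omega^2d\,\mu^{-1/2}\log(1/\epsilon)\big).$$
Since $N=2g\omega d$, we obtain $B=\Omega(\omega N\mu^{-1/2}\log(1/\epsilon))$. ∎
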